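# THE EXACT MINIMAX ERROR OF LINEAR REGRESSION WITH SPARSE OUTLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gross errors in regression are often modeled as a sparse deterministic vector, and estimators are then compared with an oracle Cramér-Rao Lower Bound (CRLB). We determine the best achievable mean-square error (MSE) in this model, including its leading constant. The signal is bounded, the noise is Gaussian with known variance $\sigma^2$, and $\kappa=N^{\gamma+o(1)}$ of the $N$ measurements carry outliers of any size. For every design $D$ whose dimension and conditioning are $N^{o(1)}$, the CRLB is attained if $\gamma<1/2$. If $1/2<\gamma<1$, the minimax root MSE is asymptotic to
$$\frac{\sigma\kappa}{B(\gamma)\sqrt{\log N}\ \min_{\|v\|_2=1}\|D^Tv\|_1},$$
where $B(\gamma)$ is given by an obstacle problem in the complex plane. When a fixed fraction $\varepsilon<1/2$ is corrupted, we bound the error of any linear functional above and below by one explicit modulus. In the location model this gives the exact asymptotic error $\sigma\arcsin\big(\varepsilon/(1-\varepsilon)\big)/\sqrt{\log N}$. For Gaussian designs, we also obtain exact errors for $\kappa_w$-sparse signals in $\mathbb R^p$ with $\kappa_w\log p=N^{o(1)}$.

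***Index Terms***— Sparse outliers, minimax estimation, Cramér-Rao bounds, obstacle problem.

## 1. INTRODUCTION

A common way to make a regression robust is to give each measurement its own outlier variable, and to require that few of these be nonzero [1], [2], [3]. The measurements are then
$$r=D^Tw+e+o,\qquad \|w\|_0\le\kappa_w,\quad\|o\|_0\le\kappa. \tag{1}$$
Here $D=[d_1,\dots,d_N]\in\mathbb R^{p\times N}$ is known, $e\sim\mathcal N(0,\sigma^2I)$, and $w,o$ are deterministic. The outliers may depend on $D$ and $w$, but not on the noise.

This is model **(M1)** of Tsakonas, Jaldén, Sidiropoulos and Ottersten [1], who asked for its best achievable MSE. Following [4], they derived a CRLB equal to the error of an oracle that knows the supports. That bound concerns locally unbiased estimators, and for $\kappa\ge1$ no finite-variance estimator is unbiased throughout (1). Its mean would be a smooth function of $\mathbb Er$ with all partial derivatives zero at $o=0$, so it could not vary with $w$. The CRLB therefore leaves the question open.

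For random designs, $\ell_1$-based estimators pay an outlier term $\sigma\kappa/N$, up to logarithms [5]. More is known for the location model $d_i=1$. There, Fourier and polynomial methods gain logarithmic factors [6], [7]. Kotekal and Gao [8] showed that the rate is $\sigma(\kappa/N)/\sqrt{\log(\kappa^2/N)}$ for $\sqrt N\ll\kappa\le N/4$, with unspecified constants. Multivariate means and other noise laws are treated in [9], [10]. For regression, [11] obtains a logarithmic gain in a different model, where corrupted responses need not contain noise, and gives evidence that efficient algorithms cannot attain it. We know of no result that determines the leading term of the error in (1) for $\kappa\gg\sqrt N$, even in the location model.

Let $\mathcal W=\{w:\|w\|_0\le\kappa_w,\ \|w\|_\infty\le R_w\}$, with $R_w$ and $\sigma$ fixed and known. For a matrix $A$, define the minimax error by
$$\mathcal E(A)^2=\inf_{\hat g}\ \sup_{w\in\mathcal W,\ \|o\|_0\le\kappa}\mathbb E\|\hat g(r)-Aw\|_2^2 .$$
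This covers estimation of $w$, prediction, and linear functionals. Limits are taken as $N\to\infty$ with $\kappa=N^{\gamma+o(1)}$.

For designs of subpolynomial dimension and conditioning, and $1/2<\gamma<1$, Theorem 1 shows that
$$\mathcal E(A)\sim\frac{\sigma\kappa\,\Gamma(A)}{B(\gamma)\sqrt{\log N}},\qquad\Gamma(A)=\max_{h\ne0}\frac{\|Ah\|_2}{\|D^Th\|_1}. \tag{2}$$
The design enters through an $\ell_1$ quantity, which takes the place of the Fisher information. The usual Fourier cutoff would give $\sqrt{2\gamma-1}$ in place of $B(\gamma)$. We show that $B(\gamma)$ is strictly larger, by a factor tending to $2/\sqrt\pi$ as $\gamma\downarrow1/2$. Theorem 2 treats a constant fraction of outliers, and Section 6 treats location and Gaussian designs.

Two applications illustrate the model.

**Error correction over the reals [3]:** The matrix $D^T$ is a code, and the channel adds gross errors followed by receiver noise. Formula (2) gives the optimal decoding error of a given code.

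**Null calibration in large-scale testing [6], [8]:** The outliers are the non-null effects and $w$ is the unknown null location. Corollary 1 gives the exact cost of learning it.

Unlike [1], we do not bound the size of the outliers. We do not treat the one-bit model of [1] or the boundary $\gamma=1/2$.

In the proofs we divide (1) by $\sigma$, so that $\sigma=1$. We write $L=\log N$, $\varepsilon=\kappa/N$, $\mathrm j=\sqrt{-1}$ and $z=x+\mathrm jy$. The variable $Z$ is standard normal with density $\phi$, and $\operatorname{sinc}z=\sin z/z$.

## 2. THE CONSTANT $B(\gamma)$

Suppose an estimator applies a function $f$ to its residuals, and let $m(s)=\mathbb Ef(s+Z)$. If $|m|\le1$ on $\mathbb R$, the bias caused by outliers is inversely proportional to $|m'(0)|$. The noise is negligible if $f$ has variance well below $\kappa^2/N$ at a clean measurement and well below $\kappa$ at a corrupted one. These two requirements limit the growth of $m$ in the complex plane, which suggests the following problem.

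For $0<a\le b$, put
$$Q(z)=\tfrac12\min\{a+|z|^2,\ b+y^2\}.$$
Let $\mathcal U$ be the class of subharmonic functions $u$ on $\mathbb C$ with $u\le Q$ everywhere and $u\le0$ on $\mathbb R$. Let $U$ be their pointwise supremum.

**Lemma 1.** *The function $U$ belongs to $\mathcal U$, satisfies $U\le\sqrt b\,|y|$ for $|y|\le\sqrt b$, and has an expansion*
$$U(z)=\beta(a,b)\,|y|\,(1+O(|z|)),\qquad z\to0. \tag{3}$$
*Moreover $\sqrt a\le\beta(a,b)\le\min\{\sqrt b,\sqrt{4a/\pi}\}$. The first inequality is strict if $a<b$, and $\beta(a,b)/\sqrt a\to2/\sqrt\pi$ as $b/a\to\infty$.*

*Proof.* We use standard potential theory [12]. The function $\sqrt a|y|$ lies in $\mathcal U$. By the maximum principle in a strip, every $u\in\mathcal U$ satisfies $u\le\sqrt b|y|$ for $|y|\le\sqrt b$. Hence the upper semicontinuous regularization of $U$ lies in $\mathcal U$, and so equals $U$.

Harmonic replacement on small discs shows that $U$ is harmonic off $\mathbb R$ wherever $U<Q$. Its Riesz measure is thus carried by the closed set $\mathbb R\cup\{U=Q\}$, on which $U$ is continuous. By the continuity principle, $U$ is continuous everywhere. Near the origin $U<Q$, so Schwarz reflection gives (3) with $\sqrt a\le\beta\le\sqrt b$.

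Suppose that $a<b$ and $\beta=\sqrt a$. By Hopf's lemma, $U=\sqrt a\,y$ on the component of $\{y>0,\ U<Q\}$ adjacent to the origin. Since $\sqrt a\,y=Q$ only at $\mathrm j\sqrt a$, this component is the whole punctured upper half-plane. This is impossible, because $2\sqrt a\,y-3a/2$ belongs to $\mathcal U$.

For the remaining claims, the scaling $u\mapsto u(\sqrt a\,z)/a$ lets us take $a=1$. Put $Q_\infty=(1+|z|^2)/2$. We use the following principle.

(P) *A nonnegative subharmonic function on $\mathbb C$ that is $O(|z|^2)$, and vanishes on $\mathbb R$ and on $\{y^2\ge6x^2+2\}$, is zero.*

Indeed, such a function is bounded on the six rays making angles $0^\circ$ or $70^\circ$ with the real axis. These cut the plane into sectors of opening less than $90^\circ$. By the Phragmén-Lindelöf theorem the function is bounded, hence constant.

Let $c=2/\pi$. On $G=\{0<y<\sqrt{x^2+c}\}$ define
$$V(z)=\operatorname{Im}\int_0^z\sqrt{\zeta^2+2c}\,d\zeta .$$
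On the bounding hyperbola $z^2+2c=(y+\mathrm jx)^2$, so $\nabla V=\nabla Q_\infty$ there. At its vertex, $V(\mathrm j\sqrt c)=c/2+\pi c/4=Q_\infty(\mathrm j\sqrt c)$. Thus $V=Q_\infty$ on the hyperbola.

In $G$, the derivative $t=\partial_yV>0$ solves $t^2-x^2y^2/t^2=x^2-y^2+2c$. The left side increases with $t$, so $t>y$. Hence $V\le Q_\infty$ in $G$. Extend $V$ by $Q_\infty$ above the hyperbola, and evenly in $y$. The result is continuous and subharmonic. Applying (P) to $(U-V)^+$ gives $U\le V$, so $\beta\le\sqrt{2c}=2/\sqrt\pi$.

As $b\to\infty$, the functions $U$ increase to a limit, whose regularization we call $W$. By Harnack's theorem, $W$ is harmonic off $\mathbb R$ wherever $W<Q_\infty$, and it is continuous as before. If $y_0^2\ge6x_0^2+2$, the harmonic polynomial
$$Q_\infty(z)-\tfrac34(x-x_0)^2-\tfrac14(y-y_0)^2$$
is nonpositive on $\mathbb R$ and belongs to $\mathcal U$ for large $b$. Hence $W=Q_\infty$ at $x_0+\mathrm jy_0$. Now (P) applies to $(V-W)^+$, and gives $W=V$. Since $U\le V$, all the functions $U$ are harmonic in one fixed half-disc at the origin, and their slopes converge to that of $V$. ∎

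From now on $a=2\gamma-1$ and $b=\gamma$, and we define
$$B(\gamma)=\beta(2\gamma-1,\gamma),\qquad T=B(\gamma)\sqrt L .$$
In particular $B(1)=1$. We have no closed form for intermediate $\gamma$, but Lemma 1 locates $B(\gamma)$ within 13%.

## 3. LOWER BOUND FOR MODEL M1

We first show how to hide a small shift behind outliers. The argument combines convex duality with complex analysis, as in [13]. It uses Bernstein's inequality [14, Ch. 11]: if $g$ is entire and $|g(z)|\le e^{t|y|}$, then $|g'(0)|\le t$, and $|g(\theta)-g(-\theta)|\le2\sin t\theta$ for $0\le t\theta\le\pi/2$.

Let $\mathsf C$ be the standard Cauchy law and $\delta_s$ the point mass at $s$.

**Lemma 2.** *Fix $\gamma\in(1/2,1]$ and $\eta\in(0,1)$, and let $q=\phi+\eta\varepsilon\,(\mathsf C*\phi)$. There is $c>0$ such that, for large $N$ and every $0<s\le\pi/(2T)$, some odd, finitely supported signed measure $\nu$ satisfies*
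$$\|\nu\|\le2(1+\eta)\sin Ts,\qquad\int\frac{\big((\delta_s-\delta_{-s}-\nu)*\phi\big)^2}{q}\le64\,(Ts)^2N^{-a-2c}.$$

*Proof.* Take $c=\eta a/6$. For real $f$ write $\|f\|_q^2=\int f^2q$ and $m(z)=\int f(t)\phi(t-z)\,dt$. We have $|\phi(t-z)|=\phi(t-x)e^{y^2/2}$. Also $q\ge\phi$, and $q(t)$ is at least a constant times $\eta\varepsilon/(1+t^2)$. The Cauchy-Schwarz inequality gives
$$|m(z)|\le\|f\|_q\min\Big\{e^{|z|^2/2},\ C(\eta\varepsilon)^{-1/2}(1+|x|)e^{y^2/2}\Big\}. \tag{4}$$

Suppose that $|m|\le1$ on $\mathbb R$ and $\|f\|_q\le N^{a/2+c}$. We claim that, for large $N$,
$$|m(s)-m(-s)|\le2(1+\eta)\sin Ts\qquad\text{for }0<s\le\pi/(2T). \tag{5}$$
Put $\tilde m=m\cdot\operatorname{sinc}$. By (4) and the bound $|\operatorname{sinc}z|\le Ce^{|y|}/(1+|z|)$, the subharmonic function $L^{-1}\log|\tilde m(\sqrt L\,z)|$ is at most $(1+\eta/2)Q$ for large $N$. It is nonpositive on $\mathbb R$, so it is at most $(1+\eta/2)U$. By (3), on bounded sets of $\zeta$,
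$$|\tilde m(\zeta/T)|\le\exp\big((1+\eta/2+o(1))\,|\operatorname{Im}\zeta|\big).$$

If (5) failed along a sequence, Montel's theorem would give a subsequence on which $\tilde m(\cdot/T)\to g$ and $Ts\to\theta\in[0,\pi/2]$. Then $|g(\zeta)|\le e^{(1+\eta/2)|\operatorname{Im}\zeta|}$, while
$$\frac{|g(\theta)-g(-\theta)|}{2\sin\theta}\ge1+\eta,$$
where the ratio means $|g'(0)|$ if $\theta=0$. Bernstein's inequality and concavity of the sine bound this ratio by $1+\eta/2$. This proves (5).

Let $M=2(1+\eta)\sin Ts$. In the Hilbert space $L^2(1/q)$, the distance from $(\delta_s-\delta_{-s})*\phi$ to the convex set $\{\nu*\phi:\nu\text{ finitely supported},\ \|\nu\|\le M\}$ equals
$$\sup_{\|f\|_q\le1}\Big\{m(s)-m(-s)-M\sup_{\mathbb R}|m|\Big\}.$$
By (5) and homogeneity, this is at most $MN^{-a/2-c}$. Choose $\nu$ within twice this bound and take its odd part, which is no worse because $q$ is even. ∎

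Define the cost of hiding a shift by
$$\ell(\theta)=\frac{\sin\theta}{1+\sin\theta}\quad(0\le\theta\le\pi/2),\qquad\ell(\theta)=\frac12\quad(\theta\ge\pi/2).$$
It is nondecreasing and $1$-Lipschitz, with $\ell(0)=0$.

**Lemma 3.** *Fix $\gamma\in(1/2,1]$ and $\eta\in(0,1)$. Let $w,w'\in\mathcal W$ and $s_i=|d_i^T(w-w')|/2$. If*
$$\sum_i\ell(Ts_i)\le(1-\eta)\kappa\qquad\text{and}\qquad\sum_i\min\{Ts_i,1\}^2\le N^{a+o(1)},$$
*then $\mathcal E(A)\ge(1-o(1))\,\|A(w-w')\|_2/2$ for every $A$.*

*Proof.* Subtract $d_i^T(w+w')/2$ from $r_i$, and change its sign if needed. Its clean mean is then $s_i$ under $w$ and $-s_i$ under $w'$. We draw the actual means independently, from laws $G_i^+$ under $w$ and $G_i^-$ under $w'$.

If $s_i=0$ or $Ts_i>\pi/2$, take $G_i^\pm=(\delta_{s_i}+\delta_{-s_i})/2$. Otherwise take $\nu=\nu^+-\nu^-$ from Lemma 2 with parameter $\eta/4$. The two parts have a common mass $\mu\le(1+\eta/4)\sin Ts_i$. Put
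$$G_i^\pm=\frac{\delta_{\pm s_i}+\nu^{\mp}+(\eta\varepsilon/4)\,\mathsf C}{1+\mu+\eta\varepsilon/4}.$$

Measurement $i$ is an outlier with probability at most $(1+\eta/4)\ell(Ts_i)+\eta\varepsilon/4$. The expected number of outliers is thus at most $(1-\eta/2)\kappa$. By Chebyshev's inequality, conditioning on $\|o\|_0\le\kappa$ changes each law by $o(1)$ in total variation.

In the nontrivial case $s_i\le1$, so the densities $g_\pm=G_i^\pm*\phi$ satisfy $g_++g_-\ge q/4$. Their squared Hellinger distance is at most
$$\int\frac{(g_+-g_-)^2}{g_++g_-}\le C(Ts_i)^2N^{-a-2c}.$$
The sum over $i$ tends to zero, so the two laws of $r$ are at total variation distance $o(1)$. Finally, for every $g$, the average of $\|g-Aw\|_2^2$ and $\|g-Aw'\|_2^2$ is at least $\|A(w-w')\|_2^2/4$. ∎

## 4. AN OPTIMAL ESTIMATOR AND ITS PROPERTIES

In this section $\kappa_w=p$. We assume that, for some known $H=N^{o(1)}$ with $H\ge\log N$,
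$$p\le H,\qquad\max_i\|d_i\|_2\le H,\qquad\|D^Tv\|_1\ge N\|v\|_2/H\ \text{ for all }v. \tag{6}$$
Without loss of generality $A$ is $p\times p$ with operator norm one. Then $\Gamma=\Gamma(A)$ lies between $1/(NH)$ and $H/N$.

The estimator needs a score function and a set of weights.

**Lemma 4.** *Fix $\gamma\in(1/2,1)$ and $\delta\in(0,1/3)$, and let $\tau=(1-3\delta)T$. There are constants $c\in(0,1/2)$ and $C$ such that, for large $N$, some $f:\mathbb R\to\mathbb C$ and its mean $m(s)=\mathbb Ef(s+Z)$ satisfy:*

1. *$\sup|f|^2\le N^{\gamma-c}$, and $\mathbb E|f(s+Z)|^2\le N^{2\gamma-1-c}$ for $|s|\le1$;*
2. *$|m|\le1+N^{-c}$ on $\mathbb R$;*
3. *$|m(s)-1-\mathrm j\tau s|\le N^{-c}|s|+CLs^2$ for $|s|\le L^{-1/2}$.*

*Proof.* Let $F_0(z)=\exp\big(L(\mathrm j(1-3\delta)B(\gamma)z-z^2)\big)$ and $\psi=(1-2\delta)LU$. By (3), there is a radius $r_0>0$, independent of $N$, such that
$$|F_0(z)|\le\exp\big(\psi(z)-L|z|^2\big)\qquad\text{for }|z|\le r_0 .$$
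Take a smooth cutoff $0\le\chi\le1$, supported in this disc and equal to one on $|z|\le r_0/2$.

Hörmander's theorem [15, Thm. 4.4.2], which holds for any subharmonic weight, gives a solution of $\bar\partial v=F_0\bar\partial\chi$ with
$$\int\frac{|v|^2e^{-2\psi}}{(1+|z|^2)^2}\le\int|F_0\bar\partial\chi|^2e^{-2\psi}\le CN^{-r_0^2/2}.$$
The Cauchy-Pompeiu formula on discs of radius $1/L$ turns this into the pointwise bound
$$|v(z)|\le CL\,N^{-r_0^2/4}(1+|z|^2)\exp\Big(\sup_{|z'-z|\le1/L}\psi(z')\Big). \tag{7}$$

The function $F=(\chi F_0-v)\operatorname{sinc}^2$ is entire. Define $m(s)=F(s/\sqrt L)/F(0)$. Since $U\le\sqrt b|y|$ near $\mathbb R$, (7) shows that $v\operatorname{sinc}^2$ is uniformly $O(N^{-r_0^2/5})$ on the strip $|y|\le2/L$. This gives property 2. Property 3 follows from Cauchy's estimate on the disc $|z|\le2/L$, where $v$ is holomorphic.

Next use $U\le Q$ in (7), treating the two terms of the minimum separately. For large $N$ we obtain
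$$|m(z)|^2\le C\min\big\{N^{(1-\delta)a}e^{(1-\delta)|z|^2},\ N^{(1-\delta)b}e^{(1-\delta)y^2}\big\}. \tag{8}$$

Set $f(t)=\mathbb E\,m(t+\mathrm jZ)$. The second bound in (8) gives the claimed bound on $\sup|f|$. The mean value property gives $\mathbb Ef(s+Z)=m(s)$. Expanding $f$ in Hermite polynomials gives the Bargmann identity
$$\mathbb E|f(s+Z)|^2=\frac1\pi\int_{\mathbb C}|m(s+z)|^2e^{-|z|^2}\,dx\,dy .$$
The first bound in (8) now completes property 1, for a small enough $c$. ∎

The weights below are bounded-influence weights of Hampel-Krasker type [16].

**Lemma 5.** *For every positive definite $\Sigma$ of trace one, there are $\lambda_1,\dots,\lambda_N\in\mathbb R^p$ with $\sum_i\lambda_id_i^T=A$ and $\max_i\lambda_i^T\Sigma\lambda_i\le\Gamma^2$.*

*Proof.* We need $\Sigma^{1/2}A$ to lie in the compact convex set $\{\sum_ib_id_i^T:\|b_i\|_2\le\Gamma\}$. Its support function is $X\mapsto\Gamma\sum_i\|Xd_i\|_2$. If $X$ has rows $x_l^T$, the Cauchy-Schwarz and Minkowski inequalities give
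$$\langle\Sigma^{1/2}A,X\rangle\le\Big(\sum_l\|Ax_l\|_2^2\Big)^{1/2}\le\Gamma\Big(\sum_l\|D^Tx_l\|_1^2\Big)^{1/2}\le\Gamma\sum_i\|Xd_i\|_2 .\qquad∎$$

The imaginary part of $f$ estimates the shift. Its real part shows in which directions the outliers act, and we use it to choose $\Sigma$. Learning such a matrix online is familiar from robust mean estimation [17].

Let $\mathcal S=\{\Sigma\succeq I/(pH):\operatorname{Tr}\Sigma=1\}$, $K=\lceil H^{14}\rceil$ and $G_0=5\kappa H^4/N^2$. The estimator has three steps.

1. Clip every $r_i$ to $[-H^2,H^2]$ and apply least squares. Round the result to multiples of $N^{-2}$ and call it $w_0$. Put $f_i=f(r_i-d_i^Tw_0)$.
2. Start from $\Sigma_1=I/p$. For $k=1,\dots,K$, minimize $\max_i\lambda_i^T\Sigma_k\lambda_i$ subject to $\sum_i\lambda_id_i^T=A$, by a deterministic solver with relative accuracy $1/H$. Call the solution $(\lambda_{ki})_i$. Let $\hat M_k$ be $\sum_i(1-\operatorname{Re}f_i)\lambda_{ki}\lambda_{ki}^T$, rounded to multiples of $N^{-3}$. Let $\Sigma_{k+1}$ be the Euclidean projection of $\Sigma_k+\hat M_k/(G_0\sqrt K)$ onto $\mathcal S$.
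3. With $\bar\lambda_i=K^{-1}\sum_k\lambda_{ki}$, output $\hat g=Aw_0+\tau^{-1}\sum_i\bar\lambda_i\operatorname{Im}f_i$.

**Theorem 1.** *Assume (6), $\kappa_w=p$ and $\kappa=N^{\gamma+o(1)}$. For every nonzero $A$, which may depend on $N$:*

*(a) If $0\le\gamma<1/2$, then $\mathcal E(A)^2\sim\sigma^2\operatorname{Tr}\big(A(DD^T)^{-1}A^T\big)$.*

*(b) If $1/2<\gamma<1$, then*
$$\mathcal E(A)\sim\frac{\sigma\kappa\,\Gamma(A)}{B(\gamma)\sqrt{\log N}}.$$

*In case (b), the estimator above attains this error within a factor $(1-3\delta)^{-1}+o(1)$. It runs in time polynomial in $N$ if an evaluation of $f$ counts as one operation.*

*Proof.* **The pilot.** By (6), $DD^T\succeq(N/H^2)I$. Outside an event of probability $O(Ne^{-H^2/2})$, no clean measurement is clipped and $\|(DD^T)^{-1}De\|_2\le H^3/\sqrt N$. In that case
$$\|w_0-w-(DD^T)^{-1}De\|_2\le2\varepsilon H^5+HN^{-2}. \tag{9}$$
All our estimates are bounded by a power of $N$, so events this rare do not affect the MSE.

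If $\gamma<1/2$, the right side of (9) is $o(1/(H\sqrt N))$, while the trace in (a) is at least $1/(NH^2)$. This proves the upper bound in (a). The lower bound is the van Trees inequality with $o=0$ and a smooth product prior on the box $\mathcal W$.

**Lower bound in (b).** Take $h$ attaining $\Gamma$, scaled so that $\|D^Th\|_1=(1-\eta)\kappa/T$. Then $\|h\|_2\le\varepsilon H/T$, so $\pm h\in\mathcal W$ and $T|d_i^Th|\le\varepsilon H^2$. Since $\ell(\theta)\le\theta$, Lemma 3 applies to the pair $\pm h$. It gives $\mathcal E(A)\ge(1-\eta-o(1))\kappa\Gamma/T$. Let $\eta\to0$.

**Linearization.** Put $\Delta=w-w_0$. By (9) we may assume $\|\Delta\|_2\le3\varepsilon H^5$. Let $s_i=d_i^T\Delta+o_i$. Define $\mu_i=1$ at clean measurements and $\mu_i=m(s_i)/(1+N^{-c})$ at outliers, so that $|\mu_i|\le1$. Properties 2 and 3 of Lemma 4, together with $\gamma<1$, give a constant $c'>0$ with
$$\sum_i\big|m(s_i)-\mu_i-\mathrm j\tau d_i^T\Delta\big|\le\kappa N^{-c'}. \tag{10}$$

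**Concentration.** Fix a grid point $w_0$ this close to $w$, and real numbers $|b_i|\le1$. By property 1, the sum $\sum_ib_i(f_i-m(s_i))$ has variance at most $\kappa^2N^{-c+o(1)}$, and its terms are at most $2N^{\gamma/2}$. By Bernstein's concentration inequality, it exceeds $\kappa N^{-c/4}$ with probability at most $\exp(-N^{c''})$, for some $c''>0$.

The weights depend on the data only through the rounded matrices $\hat M_k$. Lemma 5 and $\Sigma_k\succeq I/H^2$ give
$$\lambda_{ki}^T\Sigma_k\lambda_{ki}\le(1+1/H)\Gamma^2,\qquad\|\lambda_{ki}\|_2^2\le2H^4/N^2. \tag{11}$$
So there are only $N^{O(Kp^2)}=\exp(N^{o(1)})$ possibilities for $(w_0,\hat M_1,\dots,\hat M_K)$. Take a union bound over all of them, using the normalized entries of $\lambda_{ki}\lambda_{ki}^T$ and $\bar\lambda_i$ as the numbers $b_i$.

Write $\rho_i=1-\operatorname{Re}\mu_i\ge0$ and $M_k=\sum_i\rho_i\lambda_{ki}\lambda_{ki}^T$. Recall that $\sum_i\bar\lambda_id_i^T=A$ and $\Gamma\ge1/(NH)$. Combining the union bound with (10), we find that with probability at least $1-e^{-H^2/4}$,
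$$\max_k\|\hat M_k-M_k\|_F=o(\kappa\Gamma^2),\qquad\hat g-Aw=\frac1\tau\sum_i\bar\lambda_i\operatorname{Im}\mu_i+o\Big(\frac{\kappa\Gamma}{\tau}\Big). \tag{12}$$

**The learned weights.** Put $\rho=\sum_i\rho_i\le2\kappa$. By (11) and (12), $\|\hat M_k\|_F\le G_0$. The set $\mathcal S$ has squared diameter at most two. The regret bound for projected gradient ascent [18] therefore gives, for every $\Sigma\in\mathcal S$,
$$\frac1K\sum_k\langle\Sigma-\Sigma_k,\hat M_k\rangle\le\frac{3G_0}{2\sqrt K}=o(\kappa\Gamma^2).$$
Also $\langle\Sigma_k,M_k\rangle\le(1+1/H)\Gamma^2\rho$ by (11). For a unit vector $v$, take $\Sigma=(1-1/H)vv^T+I/(pH)$. By convexity of the square,
$$\sum_i\rho_i(v^T\bar\lambda_i)^2\le\frac1K\sum_kv^TM_kv\le\Gamma^2\big(\rho+o(\kappa)\big).$$

**Conclusion.** Since $|\mu_i|\le1$, we have $(\operatorname{Im}\mu_i)^2\le\rho_i(2-\rho_i)$. Only outliers contribute to the sum in (12), so the Cauchy-Schwarz inequality gives
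$$\Big(\sum_iv^T\bar\lambda_i\operatorname{Im}\mu_i\Big)^2\le\Gamma^2\big(\rho+o(\kappa)\big)(2\kappa-\rho)\le(1+o(1))\,\kappa^2\Gamma^2 .$$
This holds for all unit $v$. Hence, with probability at least $1-e^{-H^2/4}$,
$$\|\hat g-Aw\|_2\le(1+o(1))\,\kappa\Gamma/\tau, \tag{13}$$
uniformly over $w$, $o$ and designs satisfying (6). Letting $\delta\to0$ proves (b). The computation consists of $N^{o(1)}$ second-order cone programs and projections. ∎

Observe that the outliers cannot act strongly without revealing themselves. A small $\rho$ limits the first factor in the last Cauchy-Schwarz step, and a large $\rho$ limits the second. The function $f$ does not depend on the design, but Lemma 4 proves only its existence and gives no closed form.

## 5. EXTENSION TO A CONSTANT FRACTION OF OUTLIERS

When $\gamma=1$, the saturation of $\ell$ matters. For a unit vector $v$, define
$$\Omega(k,t)=\sup\Big\{\tfrac12|v^T(w-w')|:\ w,w'\in\mathcal W,\ \sum_i\ell\big(t\,|d_i^T(w-w')|/2\big)\le k\Big\}.$$
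If $D^T(w-w')$ has at most $2k$ nonzero entries, the constraint holds for every $t$. This is exactly the case in which $k$ outliers make $w$ and $w'$ indistinguishable. So $\Omega$ is a quantitative form of the identification condition in [1].

**Theorem 2.** *Let $\sigma=1$, $\kappa=N^{1-o(1)}$, and $\kappa_w\log(2p)\le N^{\alpha+o(1)}$ with $0\le\alpha<1$. Let $D$ be any design with entries at most $N$ in absolute value. For every fixed $\eta\in(0,1)$ and large $N$,*
$$(1-o(1))\,\Omega\big((1-\eta)\kappa,\sqrt L\big)\le\mathcal E(v^T)\le\Omega\big((1+\eta)\kappa,(1-\eta)\sqrt{(1-\alpha)L}\big)+\frac1N .$$

*Proof.* The lower bound is Lemma 3, whose second condition is automatic when $\gamma=1$.

For the upper bound we use pairwise tests, in the manner of Le Cam and Birgé [19]. Let $t=(1-\eta)\sqrt{(1-\alpha)L}$. Let $\mathcal N$ consist of the points of $\mathcal W$ whose entries are multiples of $N^{-4}$, so that $\log|\mathcal N|\le N^{\alpha+o(1)}$. For $u,u'\in\mathcal N$ put $s_i=d_i^T(u-u')/2$ and $t_i=\min\{t,\pi/(2|s_i|)\}$. Define
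$$X(u,u')=\sum_i\frac{1+\operatorname{sign}(s_i)\,e^{t_i^2/2}\sin\big(t_i(r_i-d_i^T(u+u')/2)\big)}{1+\sin(t_i|s_i|)},$$
with $\operatorname{sign}(0)=0$. The sines cancel when the two arguments are exchanged, so
$$X(u,u')+X(u',u)=2N-2\sum_i\ell(t|s_i|). \tag{14}$$
Call $u$ a survivor if $X(u,u')\ge N-(1+\eta)\kappa$ for all $u'\in\mathcal N$. By (14), any two survivors satisfy the constraint defining $\Omega((1+\eta)\kappa,t)$.

Let $u$ be the true $w$ rounded toward zero. We have $\mathbb E\,e^{t_i^2/2}\sin(t_i(s+Z))=\sin t_is$. Hence every term of $X(u,u')$ has nonnegative mean, and every clean term has mean $1+O(tN^{-2})$. Thus $\mathbb EX(u,u')\ge N-\kappa-o(1)$.

By Hoeffding's inequality, a downward deviation of $\eta\kappa/2$ has probability at most $\exp(-\eta^2\kappa^2e^{-t^2}/(8N))$. The exponent exceeds $\log|\mathcal N|$ by a power of $N$. So $u$ survives except with superpolynomially small probability. Output the midpoint of the range of $v^Tu'$ over all survivors $u'$, or zero if there are none. ∎

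This estimator uses exhaustive search. For $\alpha=0$, the arguments of $\Omega$ in the two bounds differ by factors arbitrarily close to one.

## 6. EXAMPLES

We now evaluate the two theorems for standard designs.

**Corollary 1.** *In the location model $p=\kappa_w=1$, $d_i=1$,*
$$\mathcal E(1)\sim\begin{cases}\dfrac{\sigma\kappa}{N\,B(\gamma)\sqrt{\log N}}&\text{if }\kappa=N^{\gamma+o(1)},\ \tfrac12<\gamma<1,\\[3mm]\dfrac{\sigma}{\sqrt{\log N}}\arcsin\dfrac{\varepsilon_0}{1-\varepsilon_0}&\text{if }\kappa/N\to\varepsilon_0\in(0,\tfrac12).\end{cases}$$

*Proof.* Here $\Gamma=1/N$. Also $\Omega(k,t)=t^{-1}\arcsin(k/(N-k))$ for $k<N/2$ and large $t$. ∎

The next result allows $p\gg N$, with both the signal and the outliers sparse.

**Corollary 2.** *Let $D$ have i.i.d. standard normal entries, and let $\kappa_w\log(2p)=N^{o(1)}$. The following hold in probability over $D$.*

*(a) If $\kappa=N^{\gamma+o(1)}$ with $1/2<\gamma<1$, then*
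$$\mathcal E(I)\sim\sqrt{\frac\pi2}\ \frac{\sigma\kappa}{N\,B(\gamma)\sqrt{\log N}}.$$

*(b) Suppose $\kappa/N\to\varepsilon_0\in(0,1/2)$, and let $\vartheta$ solve $\mathbb E\,\ell(\vartheta|Z|)=\varepsilon_0$. The minimax error of a single coordinate is asymptotic to $\sigma\vartheta/\sqrt{\log N}$. The error $\mathcal E(I)$ lies between $1-o(1)$ and $\sqrt2+o(1)$ times this value.*

*Proof.* We use a standard consequence of symmetrization and contraction [20]. For a fixed Lipschitz function $g$, the averages $N^{-1}\sum_ig(d_i^Th)$ are within $O_P(\sqrt{k\log(2p)/N})$ of their means, uniformly over $k$-sparse unit vectors $h$.

(a) The lower bound is Lemma 3, with $w=-w'$ a multiple of the first basis vector.

For the upper bound, put $M=\lceil L\rceil$ and $H=\kappa_w\log(2p)L^2$. With probability tending to one, every set $J$ of at most $M\kappa_w$ coordinates gives a design satisfying (6), with $\Gamma(I)\sim\sqrt{\pi/2}/N$ uniformly. Let $\hat w_J$ be the estimator of Section 4 on $J$. There are $\exp(o(H^2))$ such sets. By (13), except with superpolynomially small probability, every $J$ containing the support of $w$ satisfies
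$$\|\hat w_J-w\|_2\le R:=(1+\delta)\sqrt{\pi/2}\ \varepsilon/\tau .$$

Let $\mathcal C$ be the set of $u\in\mathcal W$ that lie within $R$ of $\hat w_J$ for every such $J$ containing the support of $u$. Then $w\in\mathcal C$, and any $M$ points of $\mathcal C$ lie in one ball of radius $R$. The same is true of the closure of $\mathcal C$.

Output the center of the smallest ball containing $\mathcal C$, or zero if $\mathcal C$ is empty, and let $R'$ be the radius of that ball. The center is the mean of a distribution on points of the closure at distance $R'$ from it. As in Maurey's argument, draw $M$ independent points from this distribution. Their expected empirical variance is $(1-1/M)R'^2$, and it is at most $R^2$. Thus $R'\le(1+o(1))R$. Let $\delta\to0$.

(b) The function $\theta\mapsto\mathbb E\,\ell(\theta|Z|)$ increases continuously and strictly from $0$ to $1/2$. Apply the uniform bound at two fixed values of $\theta$ on either side of $\vartheta$, and use monotonicity of $\ell$. For a coordinate vector $v$, both bounds in Theorem 2 then approach $\vartheta/\sqrt L$ as $\eta\to0$, in the sense of ratios. The same argument bounds the Euclidean diameter of the survivors by $2(\vartheta+o(1))/\sqrt L$. By Jung's theorem, their circumradius is at most $1/\sqrt2$ times their diameter. ∎

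Three cases remain open: a closed form for $B(\gamma)$, the exact constant for $\mathcal E(I)$ in Corollary 2(b), and the exact constant when the dimension is a fixed power of $N$.

## 7. REFERENCES

[1] E. Tsakonas, J. Jaldén, N. D. Sidiropoulos and B. Ottersten, "Connections between sparse estimation and robust statistical learning," in *Proc. ICASSP*, 2013.

[2] Y. She and A. Owen, "Outlier detection using nonconvex penalized regression," *J. Amer. Statist. Assoc.*, vol. 106, 2011.

[3] E. Candès and P. Randall, "Highly robust error correction by convex programming," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[4] Z. Ben-Haim and Y. Eldar, "The Cramér-Rao bound for estimating a sparse parameter vector," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[5] A. Dalalyan and P. Thompson, "Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator," in *Proc. NeurIPS*, 2019.

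[6] T. Cai and J. Jin, "Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing," *Ann. Statist.*, vol. 38, 2010.

[7] A. Carpentier, S. Delattre, E. Roquain and N. Verzelen, "Estimating minimum effect with outlier selection," *Ann. Statist.*, vol. 49, 2021.

[8] S. Kotekal and C. Gao, "Optimal estimation of the null distribution in large-scale inference," *IEEE Trans. Inf. Theory*, 2025.

[9] I. Diakonikolas, G. Iakovidis, D. Kane and T. Pittas, "Efficient multivariate robust mean estimation under mean-shift contamination," in *Proc. ICML*, 2025.

[10] I. Diakonikolas, G. Iakovidis, D. Kane and S. Liu, "Sample complexity bounds for robust mean estimation with mean-shift contamination," arXiv:2602.22130, 2026.

[11] I. Diakonikolas, C. Gao, D. Kane, A. Pensia and D. Xie, "Robust regression with adaptive contamination in response: Optimal rates and computational barriers," arXiv:2604.04228, 2026.

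[12] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[13] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616, 2019.

[14] R. P. Boas, *Entire Functions*, Academic Press, 1954.

[15] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed., North-Holland, 1990.

[16] W. Krasker, "Estimation in linear regression models with disparate data points," *Econometrica*, vol. 48, 1980.

[17] Y. Dong, S. Hopkins and J. Li, "Quantum entropy scoring for fast robust mean estimation and improved outlier detection," in *Proc. NeurIPS*, 2019.

[18] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[19] L. Birgé, "Approximation dans les espaces métriques et théorie de l'estimation," *Z. Wahrsch. Verw. Gebiete*, vol. 65, 1983.

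[20] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
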